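# Lipschitz Statistical Queries with Distance-Based Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based privacy hides a move of one data point by at most $\rho$. Epasto, Mirrokni, Narayanan and Zhong showed that, for clustering, it allows $\rho$ to replace the radius $\Lambda$ of the data in the error. We prove such a replacement for all averages of 1-Lipschitz functions. Given $n$ points anywhere in $\mathbb R^d$, our $(\varepsilon,\delta,\rho)$-dist-DP algorithm answers $m$ adaptively chosen averages with error $\frac{\rho}{\varepsilon}\cdot\frac{d^{1/4}}{\sqrt n}\cdot\mathrm{polylog}\frac{mnd}{\varepsilon\delta}$, for $\varepsilon\le1$. For constant $\varepsilon$, this is the bound of private multiplicative weights with $\Lambda=\rho$, up to logarithms. Combining earlier techniques gives $\sqrt d$ in place of $d^{1/4}$. When $m\ge d\ge400$ and $\delta\le\varepsilon/(24n)$, the better of our algorithm and the Gaussian mechanism is optimal up to polylogarithmic factors. The algorithm is not computationally efficient.

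## 1 Introduction

Many algorithms read a dataset $X=(x_1,\dots,x_n)$ of points in $\mathbb R^d$ only through averages
$$f(X)=\frac1n\sum_{i=1}^n f(x_i)$$
of 1-Lipschitz functions $f$. We call these *Lipschitz queries*. Examples are the average $k$-median cost of a set of centers, the hinge loss of a unit-norm classifier, and a gradient coordinate that is 1-Lipschitz in the data. Each query usually depends on the earlier answers.

Under differential privacy (DP) [7], the general tool for this task is private multiplicative weights (PMW) [13]. If the data lie in a known ball of radius $\Lambda$, it answers $m$ adaptive Lipschitz queries with error about $\Lambda d^{1/4}/\sqrt{\varepsilon n}$, up to logarithms. The factor $\Lambda$ appears because DP must hide a move across the whole ball.

Epasto, Mirrokni, Narayanan and Zhong [9] studied *distance-based privacy* (dist-DP), which only hides moves of length at most $\rho$. They asked how much accuracy this relaxation buys. For $k$-means and $k$-median, they replaced $\Lambda$ by $\rho$ at the cost of additional factors polynomial in $k$ and $d$. Their algorithm first publishes a noisy version of each point, which confines it to a public ball of radius about $\rho\sqrt d/\varepsilon$, and then applies standard DP methods locally.

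We ask whether $\Lambda$ can be replaced by $\rho$ for every computation built from Lipschitz queries, *without* an additional polynomial factor. The table compares the available methods, omitting logarithms. Section 3 explains the fourth row.

| Method | Error |
|---|---|
| Gaussian noise on each answer | $\rho\sqrt m/(\varepsilon n)$ |
| Gaussian noise on each point | $\rho\sqrt d/\varepsilon$ |
| PMW | $\Lambda d^{1/4}/\sqrt{\varepsilon n}$ |
| Noisy points, followed by PMW | $\rho\sqrt d/(\varepsilon\sqrt n)$ |
| **Theorem 1.1** | $\rho\, d^{1/4}/(\varepsilon\sqrt n)$ |

### 1.1 Our Results

**Theorem 1.1.** *Let $n,d,m\ge1$, $\rho>0$ and $\varepsilon,\delta\in(0,1]$. There is an $(\varepsilon,\delta,\rho)$-dist-DP algorithm that, given any $X\in(\mathbb R^d)^n$, answers $m$ adaptively chosen Lipschitz queries so that, with probability at least $1-\delta$, every answer has error*
$$O\left(\frac\rho\varepsilon\cdot\frac{d^{1/4}}{\sqrt n}\cdot\log^7\frac{2mnd}{\varepsilon\delta}\right).$$
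*The privacy guarantee holds, more generally, for all pairs $X,X'$ with $\sum_i\|x_i-x_i'\|^2\le\rho^2$.*

No radius $\Lambda$ is assumed. Error $\alpha$ is reached with $\tilde O(\sqrt d\,(\rho/\varepsilon\alpha)^2)$ points, whereas the fourth row of the table needs a number linear in $d$.

For example, an analyst can adaptively evaluate the total $k$-median cost of $m$ sets of centers, each to within $\tilde O(\rho d^{1/4}\sqrt n/\varepsilon)$. There is no multiplicative error and no dependence on $k$.

**Theorem 1.2.** *There is an absolute constant $c>0$ such that the following holds. Let $n\ge1$, $m\ge d\ge400$, $\varepsilon\in(0,1]$ and $\delta\le\varepsilon/(24n)$. There is a fixed list of at most $m$ Lipschitz queries for which every $(\varepsilon,\delta,\rho)$-dist-DP algorithm, on some $X\in(\mathbb R^d)^n$, has maximum error at least*
$$c\cdot\frac\rho\varepsilon\cdot\min\left\{\frac{\sqrt m}{n},\ \frac{d^{1/4}}{\sqrt n}\right\}$$
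*with probability more than $1/200$.*

Up to logarithms, the Gaussian mechanism attains the first term, and Theorem 1.1 (run with $\delta/200$) attains the second. The optimal error in this range is therefore determined up to polylogarithmic factors, for both fixed and adaptive queries.

**Running time.** Theorem 1.1 is information-theoretic. The algorithm stores exponentially many hypotheses and computes smooth approximations of arbitrary Lipschitz functions.

### 1.2 Other Related Work

**Distance-based privacy:** The model is a variant of $d_{\mathcal X}$-privacy [5] and geo-indistinguishability [1]. Linear queries under such notions have been studied through transformations of the policy graph [12] and through noise calibrated to the metric [16, 17]. Huang and Roth [15] release distance queries efficiently under standard DP. To our knowledge, no published bound for general Lipschitz queries combines independence of $\Lambda$, polylogarithmic dependence on $m$, and sample size sublinear in $d$.

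**Techniques we build on:** Our outer loop is the median mechanism of Roth and Roughgarden [19]. Charging only for comparisons near a threshold is an idea from [13, 3]; see also [6]. Multiscale decompositions were used for private query release in [2], and our smoothing is due to Lasry and Lions [18].

Our update rule samples an outcome and then moves a parameter along the gradient of that outcome's log-likelihood. In statistics, this recursion defines parametric martingale posteriors [14, 11]. Trading the distance between two hidden states for privacy loss is in the spirit of amplification by iteration [10].

The lower bound uses the composed fingerprinting instances of Bun, Ullman and Vadhan [4] and the fingerprinting lemma as in [3]. For $n\ge\sqrt d$ it is essentially their bound. For smaller $n$ we add an embedding that stores many of their records in one point.

## 2 Preliminaries

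All norms are Euclidean. Two datasets are *$\rho$-adjacent* if one arises from the other by moving one point a distance of at most $\rho$.

**Definition 2.1** ([9])**.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta,\rho)$-dist-DP* if, for all $\rho$-adjacent $X,X'$ and all events $\mathcal S$,
$$\mathbb P(\mathcal A(X)\in\mathcal S)\le e^\varepsilon\,\mathbb P(\mathcal A(X')\in\mathcal S)+\delta.$$

An *analyst* chooses each query as a function of the previous answers. An interactive algorithm is private if its transcript satisfies Definition 2.1 for every fixed analyst. Accuracy must hold for every dataset and analyst, so the analyst may know $X$. It suffices to consider deterministic analysts. Appendix A lists the remaining tools.

## 3 Technical Overview and Roadmap

Sections 4 and 5 describe the algorithm, Appendices B and C analyze it, and Appendix D proves Theorem 1.2. This overview is informal: it takes $\rho=\varepsilon=1$ and ignores logarithms.

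Suppose a query takes values in a range of size $r$. A public learner can predict such queries to within $\alpha$ while making about $K=dr^2/\alpha^2$ mistakes. Detecting these mistakes privately requires noise $\sqrt K/n$, so $\alpha^2\approx r\sqrt d/n$. Subtracting the value of the query at the noisy points gives $r\approx\sqrt d$. This is the fourth row of the table, and our task is to remove the factor $r$.

The first step is to run each noisy comparison on a hidden copy of the data, and then move the copy slightly toward agreement with the outcome. Consider two adjacent inputs with the same transcript. Whenever a comparison can distinguish their copies, the move pulls the copies together, so their initial distance pays for the privacy loss. Only the curvature of the query pushes them apart. If the query has a $(1/r)$-Lipschitz gradient, noise $\sqrt K/(nr)$ suffices. For a query with range $r$ and curvature $1/r$, the factors of $r$ cancel and $\alpha^2\approx\sqrt d/n$.

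However, the points of the copy drift by up to $r$, which can be much larger than $\alpha$. We therefore keep one copy for each scale $r_j$ and express the query as a telescoping sum. The $j$th term compares smoothed versions of the query on copies $j-1$ and $j$. It has range $O(r_j)$ and curvature $O(1/r_j)$. In the sum, the drift of every copy except the finest cancels.

The learner now faces a moving target. It gains one bit from each mistake, but each move introduces a hidden coefficient that takes many bits to describe. We resolve this with public random thresholds. They make most comparisons so clear-cut that the coefficient rounds to zero. The motion then creates fewer hidden bits than the mistakes eliminate.

## 4 Hidden Copies and Noisy Tests

After rescaling space and answers by $\varepsilon/\rho$, we may assume $\rho=\varepsilon$. For a large absolute constant $C$, set
$$\ell=\Big\lceil C\ln\frac{2mnd}{\varepsilon\delta}\Big\rceil,\qquad \kappa=e^{-\ell},\qquad J=\lceil\log_2(2nd)\rceil,$$
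$$\eta=\ell^3,\qquad s=\frac{\ell^2d^{1/4}}{\sqrt n},\qquad \gamma=\ell^4s,\qquad r_j=2^j\gamma,$$
$$n_j=18\cdot4^j\ell,\qquad V_j=11\cdot4^j\ell d,\qquad K_j=4^j\ell^3d,\qquad N=2J\Big(m+\sum_{j=1}^JK_j\Big).$$
Note that $N$ is bounded by a fixed polynomial in $m,n,d,\ell$.

We take $C$ large enough that $J\le\ell/4$ and that $\ell$ exceeds every absolute constant needed below. We also ensure that $\kappa P\le1$ for each of the finitely many polynomials $P$ in $m,n,d,1/\varepsilon,1/\delta,\ell$ that arise.

**Algorithm Description:** First publish $\tilde x_i=x_i+\mathcal N(0,\ell I)$ for every $i$. The hidden state is
$$Z=(z_i^j:\ 1\le i\le n,\ 0\le j<J),$$
viewed as a vector in $\mathbb R^{ndJ}$. Initially, each $z_i^j$ is the point of the grid $\kappa\mathbb Z^d$ nearest to $x_i$. We also write $z_i^J=\tilde x_i$. These last points are public, never move, and are not part of $Z$.

For the current query $f$, Lemma A.1 gives 1-Lipschitz functions $\varphi_0,\dots,\varphi_J$ such that $|\varphi_j-f|\le r_j$ and $\nabla\varphi_j$ is $(1/r_j)$-Lipschitz. For each *level* $1\le j\le J$, define
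$$Q_j(Z)=\frac1n\sum_{i=1}^n\big(\varphi_{j-1}(z_i^{j-1})-\varphi_j(z_i^j)\big).$$
For every state $Z$,
$$\frac1n\sum_i\varphi_0(z_i^0)=\frac1n\sum_i\varphi_J(\tilde x_i)+\sum_{j=1}^JQ_j(Z).\tag{1}$$

The state is accessed only through the following test. Write $S(u)=1/(1+e^{-u})$.

**Algorithm 1: Test$(j,\tau,\mu)$**, for a level $j$, a sign $\tau\in\{\pm1\}$ and a public guess $\mu$.

1. Draw and publish $E\sim\mathrm{Exp}(1)$. Define the public function
$$u(\cdot)=\frac{\tau\,(Q_j(\cdot)-\mu)-3\gamma}{s}+\ell^3E.$$
2. Let $p=S(u(Z))$. Draw and publish $b\sim\mathrm{Bernoulli}(p)$. The test *fires* if $b=1$.
3. Let $c$ be $b-p$, rounded toward zero to a multiple of $\kappa$.
4. Update $Z\leftarrow Z+\eta c\,\nabla u(Z)$.

Put $\zeta=\eta/(ns)=s/(\ell\sqrt d)$. Written out for each point, the update is
$$z_i^{j-1}\leftarrow z_i^{j-1}+\zeta\tau c\,\nabla\varphi_{j-1}(z_i^{j-1}),\qquad z_i^{j}\leftarrow z_i^{j}-\zeta\tau c\,\nabla\varphi_{j}(z_i^{j}),\tag{2}$$
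where the second move is omitted if $j=J$. Thus, given the public information, the path of a hidden point depends only on its starting position and the coefficients $c$.

## 5 From Tests to Answers

**Algorithm Description:** For each level $j$ we keep a public set $\mathcal H_j$ of hypotheses. Initially it contains every choice of:

- indices $i_1,\dots,i_{n_j}\in[n]$, with repetitions allowed;
- for each $k\le n_j$, a point $w_k\in\kappa\mathbb Z^d$ within distance $4\ell\sqrt d$ of $\tilde x_{i_k}$;
- a sequence $\hat c_1,\dots,\hat c_N\in\kappa\mathbb Z\cap[-1,1]$ with at most $6V_j$ nonzero entries.

For each $k$, a hypothesis simulates two points $\hat z_k^{j-1},\hat z_k^j$. They start at $w_k$ and follow rule (2), with $\hat c_t$ as the coefficient of the $t$th test of the run. If $j=J$, then $\hat z_k^J$ is instead fixed at $\tilde x_{i_k}$. The current *prediction* of the hypothesis is
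$$\frac1{n_j}\sum_k\big(\varphi_{j-1}(\hat z_k^{j-1})-\varphi_j(\hat z_k^j)\big).$$

**Algorithm 2: Answering a query $f$.**

1. Begin a *sweep*: for every $j$, record the predictions of $\mathcal H_j$ and let $\mu_j$ be their median.
2. For $j=1,\dots,J$ and $\tau=\pm1$, run Test$(j,\tau,\mu_j)$. If it fires:
   - delete from $\mathcal H_j$ every hypothesis whose recorded prediction $v$ satisfies $\tau(v-\mu_j)\le0$;
   - if $\mathcal H_j$ is now empty, abort the interaction, and otherwise return to step 1.
3. When a sweep ends with no test firing, output $\frac1n\sum_i\varphi_J(\tilde x_i)+\sum_j\mu_j$.

There are at most $n(1+8\ell\sqrt d/\kappa)^d\le e^{3\ell d}$ choices for each pair $(i_k,w_k)$. There are at most $(1+3N/\kappa)^{6V_j}\le e^{12\ell V_j}$ coefficient sequences. So initially
$$|\mathcal H_j|\le\exp(186\cdot4^j\ell^2d)\le2^{K_j-1}.$$
Each firing deletes at least half of $\mathcal H_j$. Hence **every run has at most $K_j$ firings at level $j$, and at most $N$ tests in total.**

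## 6 Limitations and Open Problems

We have not implemented the algorithm or optimized the power of the logarithm. Because of that power, Theorem 1.1 improves on the fourth row of the table only when $\log\frac{mnd}{\varepsilon\delta}$ is at most a small power of $d$. The exact dependence on $\log m$ remains open.

For finding a single clustering, the guarantee of [9] is incomparable to ours: it has a constant multiplicative error, but its additive error is polylogarithmic in $n$. Squared distances are not Lipschitz on $\mathbb R^d$, so Theorem 1.1 does not directly cover $k$-means costs.

Our smoothing and our privacy proof both use the inner product. It would be interesting to know which other norms admit a similar theorem, and which query classes admit a polynomial-time version.

## A Additional Preliminaries

We use three standard facts about privacy [8].

- For $\varepsilon<1$, adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\rho$ is $(\varepsilon,\delta)$-private if $\sigma>\rho\sqrt{2\ln(1.25/\delta)}/\varepsilon$.
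- Privacy parameters add under adaptive composition.
- If $\ln(dP/dP')\le\varepsilon$ with $P$-probability at least $1-\delta$, then $P(\mathcal S)\le e^\varepsilon P'(\mathcal S)+\delta$ for all events $\mathcal S$.

We also use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $e^\ell$ with probability at most $e^{-\ell}$.

**Lemma A.1** ([18])**.** *For every 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ and $r>0$, there is a differentiable 1-Lipschitz $\varphi$ with $f-r\le\varphi\le f$ whose gradient is $(1/r)$-Lipschitz.*

*Proof.* Define
$$g(z)=\inf_y\Big[f(y)+\frac{\|z-y\|^2}{4r}\Big],\qquad\varphi(x)=\sup_z\Big[g(z)-\frac{\|x-z\|^2}{2r}\Big].$$
Both functions are 1-Lipschitz, and $f-r\le g\le\varphi\le f$. The function $\varphi(x)+\|x\|^2/(2r)$ is a supremum of affine functions, so it is convex. Moreover,
$$\varphi(x)-\frac{\|x\|^2}{2r}=\sup_z\Big[\Big(g(z)-\frac{\|z\|^2}{4r}\Big)-\frac{\|x-z/2\|^2}{r}\Big]$$
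is concave, because the bracket is jointly concave in $(x,z)$. These two properties together are equivalent to $\varphi$ having a $(1/r)$-Lipschitz gradient. ∎

**Lemma A.2** (vector Azuma inequality)**.** *Let $M_t$ be a martingale in a Euclidean space, with $M_0=0$. Suppose $\|M_t-M_{t-1}\|\le a_t$, where $a_t$ is predictable and $\sum_ta_t^2\le V$ always. Then $\max_t\|M_t\|\le\sqrt{2V\ell}$ with probability at least $1-2e^{-\ell}$.*

*Proof.* For an increment $\xi$ with bound $a$, we have $\|M+\xi\|^2\le\|M\|^2+a^2+2\langle M,\xi\rangle$. The inner product has conditional mean zero and absolute value at most $a\|M\|$. Since $y\mapsto\cosh(k\sqrt y)$ is convex and increasing,
$$\mathbb E\cosh(k\|M+\xi\|)\le\cosh(k\|M\|)\cosh(ka)\le\cosh(k\|M\|)\,e^{k^2a^2/2}.$$
Apply Ville's inequality with $k=\sqrt{2\ell/V}$. ∎

## B Hidden Copies and Noisy Tests

Throughout this section, fix the analyst and an *arbitrary* value of $\tilde X=(\tilde x_i)$. Probabilities refer to the run on $X$.

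Call a test *close* if $|u(Z)|\le2\ell$ and *high* if $u(Z)>2\ell$. A test is *surprising* if it is not close and $b\ne\mathbf 1[u(Z)>0]$. If a test is neither close nor surprising, then $|b-p|\le\kappa^2$, so $c=0$.

**Lemma B.1.** *With probability at least $1-3N\kappa$, the following event $\mathcal G$ holds: no test is surprising, every test has $E\le\ell$, and each level $j$ has at most $V_j$ close tests.*

*Proof.* A test is surprising with probability at most $\kappa^2$, and it has $E>\ell$ with probability $\kappa$.

Given the history before $E$ is drawn, $u(Z)$ equals a constant plus $\ell^3E$. The exponential tail gives
$$\mathbb P(u(Z)\ge-2\ell)\le e^{4/\ell^2}\,\mathbb P(u(Z)>2\ell).$$
Hence $\mathbb P(\text{close})\le5\ell^{-2}\,\mathbb P(\text{high})$. Count only the tests at level $j$. Since $5(e-1)\ell^{-2}\le1-e^{-10/\ell^2}$, the process
$$\exp\big(\#\text{close}-10\ell^{-2}\,\#\text{high}\big)$$
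is a supermartingale. Except with probability $\kappa$, we therefore have $\#\text{close}\le10\ell^{-2}\,\#\text{high}+\ell$.

If no test is surprising, every high test fires, so $\#\text{high}\le K_j$. Finally, $10\ell^{-2}K_j+\ell\le V_j$. A union bound finishes the proof. ∎

**Analysis of Privacy:** In a level-$j$ test, $\nabla u$ has at most $2n$ nonzero blocks. Each has norm at most $1/(ns)$ and depends only on its own point. Thus $\|\nabla u\|\le\lambda:=2/\ell^2$, and $\nabla u$ is Lipschitz with constant $\beta_j:=1/(nsr_{j-1})$. Substituting the parameters gives $V_j\beta_j^2=44\ell^{-15}$, so
$$\eta\lambda^2\le1,\qquad\eta^2\sum_{j=1}^JV_j\beta_j^2\le\ell^{-7}.\tag{3}$$

**Theorem B.2.** *Suppose $\sum_i\|x_i-x_i'\|^2\le\varepsilon^2$. With probability at least $1-\delta/2$, the log-likelihood ratio of the transcript $(E_t,b_t)_t$ between inputs $X$ and $X'$ is at most $\varepsilon/2$.*

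*Proof.* The transcript determines the queries, hypotheses, guesses and functions $u$. Together with the input, it also determines the hidden state. Let $Z$ and $Z'$ be the states that the *same* transcript produces from $X$ and $X'$, and put $W=Z-Z'$. Initially,
$$\|W\|\le\sqrt J\,(\varepsilon+\kappa\sqrt{nd})\le\omega:=\varepsilon\sqrt\ell.$$

For a given test, write
$$\Delta=u(Z)-u(Z'),\qquad p'=S(u(Z')),\qquad D=p-p'.$$
Since $0<S'\le1/4$, we have $D^2\le D\Delta/4$.

Call a level-$j$ test *active* if it is one of the first $V_j$ close tests at its level, and $\|W\|\le2\omega$ has held up to the start of the test. Whether a test is active is determined before $b$ is drawn. Whenever $\|W\|\le2\omega$,
$$|\Delta|\le2\lambda\omega=4\varepsilon\ell^{-3/2}\le1.\tag{4}$$

*Step 1: the effect of one active test.* Let $\beta=\beta_j$ and $g=\nabla u(Z)-\nabla u(Z')$, so that $\|g\|\le2\beta\omega$. The new difference of the states is
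$$W^+=A+\eta(b-p)g+R,\qquad\text{where } A=W-\eta D\,\nabla u(Z'),$$
and the rounding error satisfies $\|R\|\le2\eta\kappa\lambda$. By (3), $\|A\|\le(1+\eta\lambda^2/4)\|W\|\le4\omega$ and $\eta\|g\|\le2\omega$.

Smoothness gives $|\langle W,\nabla u(Z')\rangle-\Delta|\le2\beta\omega^2$. Therefore
$$\begin{aligned}\|A\|^2&\le\|W\|^2-2\eta D\Delta+4\eta|D|\beta\omega^2+\eta^2\lambda^2D^2\\&\le\|W\|^2-2\eta D\Delta+2\eta D^2+4\eta\beta^2\omega^4\\&\le\|W\|^2-\eta D\Delta+4\eta^2\beta^2\omega^2.\end{aligned}$$
The last line uses $D^2\le D\Delta/4$ and $\omega^2\le\eta$.

The rounding error adds at most $12\omega\|R\|+\|R\|^2\le\omega^2/(2N)$ to $\|W^+\|^2$. Hence
$$\|W^+\|^2+\eta D\Delta\le\|W\|^2+8\eta^2\beta^2\omega^2+\xi+\frac{\omega^2}{2N},\tag{5}$$
where $\xi=2\eta(b-p)\langle A,g\rangle$ has conditional mean zero and $|\xi|\le16\eta\beta\omega^2$.

*Step 2: summing over tests.* Apply Lemma A.2 and (3) to the terms $\xi$ of the active tests. Except with probability $2\kappa$, all their partial sums are at most $16\omega^2\sqrt{2\ell^{-6}}\le\omega^2/2$. Assume this event and $\mathcal G$. We claim that after every test,
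$$\|W\|^2+\eta\sum_{\text{active tests so far}}D\Delta\le3\omega^2.\tag{6}$$

Suppose (6) has held so far, so that (4) applies to the next test. If that test is not close, then $|b-p|\le\kappa^2$ and $|b-p'|\le e\kappa^2$. Both coefficients round to zero, and neither state moves.

If the test is close, it is active. Sum (5) over the active tests so far. By (3), the terms $8\eta^2\beta^2\omega^2$ total at most $\omega^2/2$. The martingale terms and the rounding terms each total at most $\omega^2/2$ as well. This proves (6). In particular, all close tests are active, and
$$\sum_{\text{active}}D\Delta\le\frac{3\omega^2}{\eta}=\frac{3\varepsilon^2}{\ell^2}.\tag{7}$$

*Step 3: the likelihood ratio.* The variables $E$ have the same law under both inputs. Let $\psi(u)=\ln(1+e^u)$, a convex function with derivative $S$. One test contributes
$$b\Delta-\psi(u(Z))+\psi(u(Z'))\le(b-p')\Delta=(b-p)\Delta+D\Delta$$
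to the log-likelihood ratio. On the events of Step 2, a test that is not close contributes at most $\kappa$.

For an active test, (4) and the bound $|(\ln S')'|\le1$ give $p(1-p)\Delta^2\le3D\Delta$. Put $k=8\ell/\varepsilon$, so that $k|\Delta|\le1$ by (4). Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E\big[e^{k(b-p)\Delta}\mid\text{history},E\big]\le e^{3k^2D\Delta}.$$
By Ville's inequality, except with probability $\kappa$,
$$\sum_{\text{active}}(b-p)\Delta\le3k\sum_{\text{active}}D\Delta+\frac\ell k.$$
With (7), the log-likelihood ratio is at most
$$\frac{72\varepsilon}{\ell}+\frac\varepsilon8+\frac{3\varepsilon^2}{\ell^2}+N\kappa\le\frac\varepsilon2.$$
The total failure probability is at most $3N\kappa+3\kappa\le\delta/2$. ∎

Publishing $\tilde X$ is $(\varepsilon/2,\delta/2)$-private, since $\ell>8\ln(2.5/\delta)$. Theorem B.2 holds for every value of $\tilde X$, and the answers are functions of $\tilde X$ and the transcript. Composition now gives the privacy claims of Theorem 1.1.

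**Lemma B.3.** *Outside an event of probability at most $2nJ\kappa$, the event $\mathcal G$ implies that $\|z_i^j-x_i\|\le r_j$ at all times, for all $i$ and all $j<J$.*

*Proof.* Fix $i$ and $j$. On $\mathcal G$, the point $z_i^j$ moves only during the first $V_j$ close tests at level $j$ (if $j\ge1$) and the first $V_{j+1}$ close tests at level $j+1$.

Take the increments (2) at these tests, with $b-p$ in place of $c$. They are martingale differences of norm at most $\zeta$, and there are at most $55\cdot4^j\ell d$ of them. By Lemma A.2, except with probability $2\kappa$, their partial sums have norm at most
$$\zeta\sqrt{110\cdot4^j\ell^2d}\le11\cdot2^js.$$
Rounding the coefficients and the starting point adds at most $N\kappa\zeta+\kappa\sqrt d\le s$. Finally, $12\cdot2^js\le r_j$. A union bound over $i$ and $j$ finishes the proof. ∎

## C From Tests to Answers

**Analysis of Accuracy:** By Gaussian concentration, except with probability $n\kappa$, every $i$ satisfies
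$$\|\tilde x_i-x_i\|\le\sqrt\ell\,(\sqrt d+\sqrt{2\ell})\le3\ell\sqrt d\le r_J.$$
Fix a run on which this event, $\mathcal G$, and the conclusion of Lemma B.3 all hold. Such runs have probability at least $1-\delta$. The rest of the argument is deterministic.

For a sweep, let $Q_j^\circ$ be the value of $Q_j(Z)$ at its start. During a sweep each hidden point moves by at most $2J\zeta\le s$. Thus $|Q_j(Z)-Q_j^\circ|\le2s$ throughout the sweep.

**Lemma C.1.** *For each $j$, the initial set $\mathcal H_j$ contains a hypothesis $h_j^*$ whose prediction at the start of every sweep of the run is within $\gamma$ of $Q_j^\circ$.*

*Proof.* Compare both terms of a summand of $Q_j^\circ$ with $f(x_i)$. This shows that the summand has absolute value at most $2r_{j-1}+2r_j=3r_j$.

With the run held fixed, sample $n_j$ independent uniform indices. By Hoeffding's inequality, the average of their summands in a given sweep differs from $Q_j^\circ$ by more than $\gamma$ with probability at most
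$$2\exp\Big(-\frac{n_j\gamma^2}{18r_j^2}\Big)=2\kappa.$$
There are at most $N$ sweeps and $2N\kappa<1$, so some choice $i_1,\dots,i_{n_j}$ works for all of them.

Let $w_k$ be the grid point to which $x_{i_k}$ was rounded. It lies within $4\ell\sqrt d$ of $\tilde x_{i_k}$. Let $\hat c_t$ be the true coefficient if test $t$ has level $j-1$, $j$ or $j+1$, and zero otherwise. Only close tests have nonzero coefficients, so at most $V_{j-1}+V_j+V_{j+1}\le6V_j$ entries are nonzero.

Tests at other levels do not move copies $j-1$ and $j$. This hypothesis therefore reproduces the sampled hidden points exactly. ∎

Suppose Test$(j,\tau,\mu_j)$ fires. It is not surprising, so $u(Z)\ge-2\ell$. Also $s\ell^3E\le\gamma$. Hence
$$\tau(Q_j^\circ-\mu_j)\ge2\gamma-2\ell s-2s>\gamma.$$
The prediction $v$ of $h_j^*$ then satisfies $\tau(v-\mu_j)>0$. So $h_j^*$ is never deleted, and the algorithm never aborts.

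Suppose instead that the test does not fire. Then $u(Z)\le2\ell$, and since $E\ge0$,
$$\tau(Q_j^\circ-\mu_j)\le3\gamma+2\ell s+2s\le4\gamma.$$
In a sweep that produces an answer, this holds for both signs and all levels. By (1), the answer is within $4J\gamma$ of $\frac1n\sum_i\varphi_0(z_i^0)$, evaluated at the start of the sweep. That average is within $2r_0=2\gamma$ of $f(X)$.

Every answer therefore has error at most $(4J+2)\gamma=O(\ell^7d^{1/4}/\sqrt n)$. Undoing the rescaling multiplies this by $\rho/\varepsilon$ and completes the proof of Theorem 1.1. ∎

## D A lower bound for dist-DP queries

We embed many independent fingerprinting instances in $\mathbb R^d$, with each point holding one record from each of $T$ instances.

**Proposition D.1.** *Let $\varepsilon\le1$ and $\delta\le\varepsilon/(24n)$. Let $n_0\ge1$, put $b=400n_0^2$, and let $T,G$ be powers of two with*
$$n_0G\le n,\qquad bT\le d,\qquad bTG\le m.$$
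*Put $h=\rho\lfloor1/\varepsilon\rfloor/2$. There are $bTG$ Lipschitz queries that no $(\varepsilon,\delta,\rho)$-dist-DP algorithm answers, on every input and with probability at least $199/200$, with maximum error at most*
$$\alpha=\frac{h\,n_0T^{1/4}\sqrt G}{40\sqrt5\,n}.$$

*Proof.* **The points.** By a volume argument, the ball of radius $h$ in $\mathbb R^b$ contains $2^b$ points at pairwise distance at least $h/2$. Label them $w(y)$ for $y\in\{\pm1\}^b$.

Choose offsets $o_0,\dots,o_G\in\mathbb R^d$ very far apart. For $g\in[G]$ and $i\in[n_0]$, user $(g,i)$ holds strings $y_{g,1,i},\dots,y_{g,T,i}$ and is located at
$$o_g+\big(w(y_{g,1,i}),\dots,w(y_{g,T,i}),0,\dots,0\big).$$
All other users are at $o_0$.

Changing one string moves one point by at most $2h$, which takes at most $\lfloor1/\varepsilon\rfloor$ adjacent steps. By group privacy, any dist-DP algorithm is $(1,\delta')$-DP with respect to one string, where
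$$\delta'\le\frac{(e-1)\delta}{e^\varepsilon-1}\le\frac{2\delta}\varepsilon\le\frac1{12n}.$$

**The queries.** Let $H$ be a Hadamard matrix of order $TG$, with columns indexed by pairs $(g,t)$. Fix a row $r$ and an attribute $a\in[b]$. For a point $x$ in group $g$ holding $y_1,\dots,y_T$, define
$$\sigma_{r,a}(x)=\sum_{t=1}^TH_{r,(g,t)}\,y_t(a).$$
Let $\bar\sigma_{r,a}$ be this value clipped to $[-B,B]$, where $B=5\sqrt T$. Set $f_{r,a}=h\bar\sigma_{r,a}/(4\sqrt B)$, and let all these functions vanish at $o_0$.

If two points of one group differ in $k$ strings, their distance is at least $h\sqrt k/2$. Their clipped values differ by at most $\min(2k,2B)\le2\sqrt{kB}$. So $f_{r,a}$ is 1-Lipschitz within each group. It is bounded, so it is also 1-Lipschitz between groups once the offsets are far enough apart. McShane's theorem extends it to a 1-Lipschitz function on $\mathbb R^d$.

**Decoding.** Draw each $p_{g,t}$ independently and uniformly from $[-1,1]^b$. Given these vectors, draw all bits independently, with $\mathbb E\,y_{g,t,i}=p_{g,t}$. Let $\bar y_{g,t}=\frac1{n_0}\sum_iy_{g,t,i}$, and write $\bar y(a)\in\mathbb R^{TG}$ for the vector of $a$th coordinates. The sum of $\sigma_{r,a}$ over all users is $n_0(H\bar y(a))_r$.

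For one user $(g,i)$, the value $\sigma=\sigma_{r,a}$ is a sum of $T$ independent uniform signs. The residual $\sigma-\bar\sigma$ has mean zero by symmetry. Since $|\sigma-\bar\sigma|\le\sigma^2/(4B)$, its second moment is at most $3T^2/(16B^2)\le T/100$. Different groups are independent, so the total residual over all users has second moment at most $n_0^2TG/100$.

Suppose an algorithm has the stated accuracy. Multiply its answers by $4n\sqrt B/h$ to obtain vectors $v(a)\in\mathbb R^{TG}$. When it succeeds, each entry is within $n_0\sqrt{TG}/10$ of the corresponding sum of clipped values. Define
$$\hat y(a)=\frac{H^{\top}v(a)}{n_0TG},$$
clipped entrywise to $[-1,1]$. Since $H/\sqrt{TG}$ is orthogonal, the expected mean squared error of $\hat y$ against $\bar y$ is at most
$$\frac2{100}+\frac2{100}+\frac4{200}<\frac1{16}.$$
The three terms come from answer error, clipping residuals and failure of the algorithm. So some pair $(g,t)$ has $\mathbb E\|\hat y_{g,t}-\bar y_{g,t}\|^2\le b/16$. Fix this pair and drop it from the notation.

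**Fingerprinting.** Let $F(p_a)=\mathbb E[\hat y(a)\mid p_a]$, a polynomial in $p_a$. Differentiating the product distribution gives
$$\mathbb E\Big[\hat y(a)\sum_i(y_i(a)-p_a)\ \Big|\ p_a\Big]=(1-p_a^2)F'(p_a).$$
Integrate by parts and sum over $a$. Using $\mathbb E\langle p,\bar y\rangle=\mathbb E\|p\|^2=b/3$ and Cauchy–Schwarz,
$$\sum_i\mathbb E\langle\hat y,y_i-p\rangle=2\,\mathbb E\langle p,\hat y\rangle\ge\frac{2b}3-2\sqrt{\frac b3\cdot\frac b{16}}>\frac b3.\tag{8}$$

Now let $\hat y'$ be the estimate obtained when $y_i$ is replaced by a fresh sample with mean $p$. Given $p$, it is independent of $y_i$, so $\mathbb E\langle\hat y',y_i-p\rangle^2\le b$. Both inner products are at most $2b$ in absolute value. Applying $(1,\delta')$-DP to their positive parts gives
$$\mathbb E\langle\hat y,y_i-p\rangle\le e\sqrt b+2b\delta'.$$
Summing over $i\le n_0=\sqrt b/20$ gives at most $eb/20+b/6<b/3$. This contradicts (8). ∎

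*Proof of Theorem 1.2.* We have $h\ge\rho/(4\varepsilon)$. Take $n_0=\min(n,\lfloor\sqrt d/20\rfloor)$, so that $n_0\ge1$ and $b\le d\le m$.

If $n_0=n$, let $G=1$ and let $T$ be the largest power of two that is at most $d/b$. Then $n_0T^{1/4}\sqrt G=\Omega(\sqrt n\,d^{1/4})$.

Otherwise $n_0\ge\sqrt d/40$. Let $T=1$ and let $G$ be the largest power of two that is at most $\min(n/n_0,\,m/b)$. Then $n_0T^{1/4}\sqrt G=\Omega(\min\{\sqrt n\,d^{1/4},\sqrt m\})$.

In both cases Proposition D.1 gives the claimed bound. ∎
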